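# Least-Squares Functional Principal Component Analysis for Randomly Sampled Surfaces: Consistency Thresholds and First-Order Error

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shi et al. (2022) estimate the functional principal components of surfaces by sequential least squares over tensor product splines, and give an $L^2$ consistency theorem without a rate. We develop a first-order theory for this estimator. Each of $n$ continuous surfaces is observed with noise at $m$ independent uniform points, and the spline grid has $K\to\infty$ cells. We assume four moments and consider a fixed number of components with simple eigenvalues. Consistency up to scale, outside a vanishing fraction of cells, holds for all such processes and all minimizers if and only if $m\to\infty$ and $K=o(nm)$. If $m\to\infty$, $q\ge4$ moments exist, and $K=O\{(nm)^\kappa\}$ with $\kappa<1-2/q$, every minimizer is uniformly consistent and has an explicit expansion that includes a $1/m$ bias term. In an explicit range of $(n,m,K)$, the error is asymptotically smaller than that of the sieve covariance estimator on the same splines.

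**KEYWORDS:** Functional data analysis; Incidental parameters; Low-rank approximation; Tensor product splines

## 1. Introduction

Functional principal component analysis (FPCA) summarizes random curves or surfaces through the leading eigenfunctions of their covariance operator, called functional principal components (FPCs). When each function is seen only at scattered points, accuracy depends on the number of functions, the number of points, and the resolution of the fit.

Most of the theory concerns estimators that smooth the covariance and then decompose it. Yao, Müller, and Wang (2005) developed this approach for sparse curves. Hall, Müller, and Wang (2006) obtained optimal rates for a fixed component. Chen and Jiang (2017) treated multidimensional domains. Zhou, Wei, and Yao (2025) let the index of the component diverge. Yan and Yao (2026) proved that a sieve covariance estimator is minimax rate optimal for curves, from sparse to dense designs. Paul and Peng (2009) and He, Huang, and He (2024) derived rates for spline models fitted by likelihood or by a matrix divergence.

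A second approach treats the scores as parameters and fits them together with the components by least squares. Zhang and Wei (2015) used it for growth paths and remarked on the lack of consistency results under sparse sampling. Nie et al. (2022) studied its consistency for curves. Tan, Shi, and Zhang (2024) analyzed a penalized alternating scheme. Shi et al. (2022) carried the approach over to images, where it avoids a covariance function of four variables. Their Theorems 1 and 2 state that each fitted component converges in $L^2$ in probability as $n\to\infty$. To our knowledge, no rate or necessary condition is known for their estimator.

The main obstacle is that the criterion is nonconvex and does not bound the fitted functions. A tall spike on one cell may affect few subjects and still carry most of the $L^2$ norm. In low-rank matrix estimation, spikes are commonly excluded by a constraint (Negahban and Wainwright 2012; Chen, Li, and Zhang 2020) or avoided by following an algorithm from a good initial value (Chen, Liu, and Li 2020). We study the unmodified global minimizers, for processes that may have infinite rank.

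Our results assume uniform random sampling and the conditions of Section 3, and they have four main features. First, we find necessary and sufficient conditions for consistency outside a small set of cells. Second, under a polynomial bound on the number of cells, we strengthen $L^2$ convergence to uniform convergence, however slowly $m$ diverges. Third, under the same conditions we determine the error to first order, with its constants. Fourth, we show that the smoothing variance is strictly smaller than that of the Yan–Yao estimator, and we give a regime in which the total error is smaller too.

Section 2 defines the estimator and Section 3 states the main theorems. Section 4 applies them to the choice of $m$ and to the comparison with eigendecomposition. Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Methodology

Let $\mathcal T=[0,1]^d$, with $d=2$ for images. We observe
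$$y_{ij}=\mu(t_{ij})+X_i(t_{ij})+\epsilon_{ij},\qquad i\le n,\quad j\le m,$$
where the $X_i$ are independent copies of a centered process $X$ with covariance operator $\Gamma$. Let $(\psi_k)$ be an orthonormal basis of $L^2(\mathcal T)$ with $\Gamma\psi_k=\lambda_k\psi_k$. Put $\xi_k=\langle X,\psi_k\rangle$ and $\xi_{ik}=\langle X_i,\psi_k\rangle$.

Divide $\mathcal T$ into $K$ equal cubes, called cells. Let $\mathcal S$ be the space of tensor product splines of order $r\ge1$ on this grid. Write $\Pi$ for the $L^2$ projection onto $\mathcal S$, and define $k_t\in\mathcal S$ by $\langle k_t,f\rangle=(\Pi f)(t)$.

### 2.1. Estimating the First Functional Principal Component

Random design points do not repeat, so we estimate the mean by a least-squares fit $\widehat\mu\in\mathcal S$ to the pooled data. For a subspace $V\subset\mathcal S$, define
$$L_n(V)=\frac1{nm}\sum_{i=1}^n\min_{f\in V}\sum_{j=1}^m\{y_{ij}-\widehat\mu(t_{ij})-f(t_{ij})\}^2 .$$
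The inner minimum fits the scores of subject $i$. The first component $\widehat\psi_1$ minimizes $L_n(\operatorname{span}g)$ over unit vectors $g\in\mathcal S$.

### 2.2. Estimating Subsequent Functional Principal Components

Let $\widehat V_0=\{0\}$ and $\widehat V_J=\operatorname{span}(\widehat\psi_1,\dots,\widehat\psi_J)$. To avoid assuming that minima are attained, we let $\widehat\psi_J$, for $J\ge1$, be any measurable choice of a unit vector in $\mathcal S$, orthogonal to $\widehat V_{J-1}$, such that
$$L_n(\widehat V_J)\le\inf_{g\in\mathcal S}L_n(\widehat V_{J-1}+\operatorname{span}g)+\frac1{nm}.\tag{1}$$
This includes the exact minimizers of criteria (1) and (3) in Shi et al. (2022). Signs are chosen so that $\langle\widehat\psi_J,\psi_J\rangle\ge0$.

## 3. Theoretical Properties

Limits are taken as $n\to\infty$, with $m=m_n\ge2$ and $K=K_n\to\infty$. The mean, the laws of $X$ and $\epsilon$, the integers $d,r$, and the number $M$ of components are fixed.

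**(A1)** The mean and the paths of $X$ are continuous, and $E\|X\|_\infty^4<\infty$. The errors are iid with mean zero, variance $\sigma^2$, and finite fourth moment. The $t_{ij}$ are iid uniform on $\mathcal T$. Surfaces, errors, and points are mutually independent.

**(A2)** $\lambda_1>\dots>\lambda_M>\lambda_{M+1}=\max_{k>M}\lambda_k$.

**(A3)** For some $q\ge4$ and $\kappa<1-2/q$, we have $E\|X\|_\infty^q+E|\epsilon|^q<\infty$ and $K=O\{(nm)^\kappa\}$.

These assumptions are our own. Those of Shi et al. (2022) appear in a supplement that we have not consulted, and we do not use their theorems.

Call $\widehat\psi_J$ *cellwise consistent* if, for each $x>0$, with probability tending to one some $g\in\widehat V_J$ satisfies $|g-\psi_J|\le x$ throughout all but at most $xK$ cells. For $J=1$, $g$ is a multiple of $\widehat\psi_1$. Consistency in $L^2$ implies cellwise consistency, by facts (S1) and (S3) in the Appendix.

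**Theorem 1.** *Assume (A1) and (A2).*

*(i) If $m\to\infty$ and $K/(nm)\to0$, every choice of $\widehat\psi_1,\dots,\widehat\psi_M$ is cellwise consistent.*

*(ii) If $K/(nm)\not\to0$, some choice of $\widehat\psi_1$ is not cellwise consistent. If $K\log K\ge4r^dnm$ for infinitely many $n$, some choice is not $L^2$ consistent.*

*(iii) There is a bounded rank-two process with polynomial paths for which, whenever $m\not\to\infty$ and $K/(nm)\to0$, no choice of $\widehat\psi_1$ is cellwise consistent.*

Thus, under random sampling, letting $n\to\infty$ is not enough for consistency. The next theorem removes the exceptional cells.

**Theorem 2.** *Assume (A1)–(A3) and $m\to\infty$. For every choice in (1) and every $J\le M$, $\|\widehat\psi_J-\psi_J\|_\infty\to0$ in probability.*

When all moments are finite, any $\kappa<1$ is allowed. By Theorem 1(ii), $\kappa=1$ is not.

To describe the error, define for $j\le M$ and $k>j$
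$$w_j=\sum_{l\le j}\psi_l^2,\qquad v_j(t)=\operatorname{var}X(t)-\sum_{l\le j}\lambda_l\psi_l(t)^2,\qquad \beta_{jk}=\beta_{kj}=\int\psi_j\psi_k\,(v_j-\lambda_kw_j).$$
For a given $J$, let $X^\perp=X-\sum_{k\le J}\xi_k\psi_k$, and set
$$b_J=\sum_{k\ne J}\frac{\beta_{Jk}\psi_k}{\lambda_J-\lambda_k},\qquad G_{nJ}=\frac1{\sqrt n}\sum_i\sum_{k\ne J}\frac{\xi_{iJ}\xi_{ik}\psi_k}{\lambda_J-\lambda_k},$$
$$\zeta_J=\frac1{nm}\sum_{i,j}\xi_{iJ}\big[\{X_i^\perp(t_{ij})+\epsilon_{ij}\}k_{t_{ij}}-\Pi X_i^\perp\big],\qquad \tau_J=\frac{E\{\xi_J^2(\sigma^2+\|X^\perp\|^2)\}}{\lambda_J^2},$$
$$\rho_n^2=\frac1n+\frac1{m^2}+\frac K{nm}+\|\mu-\Pi\mu\|^2+\sum_{k\le M}\|\psi_k-\Pi\psi_k\|^2 .$$

**Theorem 3.** *Assume (A1)–(A3) and $m\to\infty$. For every choice in (1) and every $J\le M$, in $L^2(\mathcal T)$,*
$$\widehat\psi_J-\psi_J=(\Pi\psi_J-\psi_J)+\frac{G_{nJ}}{\sqrt n}+\frac{b_J}m+\frac{\zeta_J}{\lambda_J}+o_p(\rho_n).\tag{2}$$
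*Moreover,*
$$\|\widehat\psi_J-\psi_J\|^2=\|\Pi\psi_J-\psi_J\|^2+\Big\|\frac{G_{nJ}}{\sqrt n}+\frac{b_J}m\Big\|^2+\tau_J\frac K{nm}+o_p(\rho_n^2).\tag{3}$$

The terms in (2) are the spline approximation error, the error under complete observation, the bias from fitting the scores, and the smoothing error. The bias is an incidental parameter effect in the sense of Neyman and Scott (1948); see Hahn and Newey (2004) for its analogue in parametric panel models. For the process in Theorem 1(iii), $b_1\ne0$.

## 4. Applications

### 4.1. The Number of Points per Surface

For smoothness $s$, the usual benchmark for the squared error is $\varepsilon_n^2=n^{-1}+(nm)^{-2s/(2s+d)}$. See Yan and Yao (2026) for its minimax optimality when $d=1$.

**Corollary 1.** *Assume (A1), (A2), the moment condition in (A3) with $q>2+d/s$, and $m\to\infty$. Let $\mu,\psi_1,\dots,\psi_M$ be Hölder of order $s\in(0,r]$, and take $K\asymp(nm)^{d/(2s+d)}$. Then, for $J\le M$,*
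$$\|\widehat\psi_J-\psi_J\|^2=O_p(\varepsilon_n^2+m^{-2}).$$
*If $b_J\ne0$, the squared error is $O_p(\varepsilon_n^2)$ if and only if $n^{\min\{1/2,\;s/(s+d)\}}=O(m)$.*

### 4.2. Comparison With Eigendecomposition

Suppose $\mu=0$. The estimator of Yan and Yao (2026), built on $\mathcal S$, is the $J$th unit eigenfunction $\widetilde\psi_J$ of
$$\widetilde\Gamma=\frac1{nm(m-1)}\sum_i\sum_{j\ne l}y_{ij}y_{il}\,k_{t_{ij}}\otimes k_{t_{il}},$$
with the same sign convention.

**Theorem 4.** *Assume (A1)–(A3), $\mu=0$, $m\to\infty$, and $K=o(m\sqrt n)$. For $J\le M$, formula (3) holds for $\widetilde\psi_J$ with $b_J$ replaced by zero and $\tau_J$ replaced by*
$$\widetilde\tau_J=\tau_J+\lambda_J^{-2}\sum_{k\le J}E(\xi_J^2\xi_k^2)\ \ge\ \tau_J+1 .$$
*If also $\rho_n^2=O\{K/(nm)\}$ and $n=o(mK)$, then in probability*
$$\frac{nm}K\Big(\|\widetilde\psi_J-\psi_J\|^2-\|\widehat\psi_J-\psi_J\|^2\Big)\to\widetilde\tau_J-\tau_J\ge1 .$$

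For example, take $d=2$, Lipschitz components, $q>4$, $K\asymp\sqrt{nm}$, and $n^{1/3}\ll m\ll n$. Both estimators attain the benchmark rate, and least squares has the smaller error with probability tending to one. For a Gaussian process of rank one, $\tau_1=\sigma^2/\lambda_1$ and $\widetilde\tau_1=3+\sigma^2/\lambda_1$, so the ratio of the variance constants can be arbitrarily large.

## 5. Conclusions and Discussion

Under our assumptions, least-squares FPCA needs no penalty or amplitude constraint. Compared with the sieve covariance estimator, it has a smaller smoothing variance and an additional bias $b_J/m$. Corollary 1 says when this bias affects the rate.

The theory covers uniform random designs and a fixed number of components. It concerns global minimizers, and we have not shown that the alternating algorithm finds one. The threshold for cellwise consistency is exact. For $L^2$ and uniform consistency with all moments finite, only the exponent of $K$ is shown to be sharp. The range in which $K$ exceeds every $(nm)^\kappa$ with $\kappa<1$, but $K\log K<4r^dnm$, remains open.

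## Appendix: Proofs

### A.1. Notation

Put $D=nm/K$ and $\mathbb Ax_i=n^{-1}\sum_ix_i$. We write "whp" for "with probability tending to one". Positive constants $C,c,c_0,\dots$ depend only on the fixed quantities of Section 3, unless stated otherwise. A set $U$ of cells is identified with its union. It has $|U|$ cells and contains $N_i(U)$ points of subject $i$.

Let $\mathcal F$ be generated by all $X_i$ and $\epsilon_{ij}$. Define
$$W_{ij}=1+\|X_i\|_\infty^2+\epsilon_{ij}^2,\qquad W_i=m^{-1}\sum_jW_{ij},\qquad \bar\epsilon_i=m^{-1}\sum_j\epsilon_{ij}.$$
By (A1), $EW_i^2\le C$, $E\bar\epsilon_i^4\le C/m^2$, and whp $(nm)^{-1}\sum W_{ij}^2\le C$.

An *array* is a family $f=(f_{ij})$ of functions on $\mathcal T$, and $\bar f_i=m^{-1}\sum_jf_{ij}$. Single functions and subject-level numbers such as $\xi_J=(\xi_{iJ})$ are also viewed as arrays. An array is *admissible* if it is $\mathcal F$-measurable and $\|f_{ij}\|_\infty^2\le C(W_{ij}+W_i)$. For a cell $Q$, set
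$$\langle f,g\rangle_i=\frac1m\sum_j(f_{ij}g_{ij})(t_{ij}),\qquad\langle f,g\rangle_\bullet=\mathbb A\langle f,g\rangle_i,\qquad\langle f,g\rangle_Q=K\langle f,g1_Q\rangle_\bullet,$$
with the corresponding seminorms.

For the index $J$ under discussion, let $\boldsymbol\psi=(\psi_1,\dots,\psi_J)^\top$, which is continuous, and let $\boldsymbol\xi_i=\langle X_i,\boldsymbol\psi\rangle$. Let $P$ project onto $\operatorname{span}(\psi_1,\dots,\psi_J)$, and put $P^\perp=I-P$. The arrays $Y_{ij}=X_i+\epsilon_{ij}$ and $Z_{ij}=X_i^\perp+\epsilon_{ij}$ are admissible. The law of large numbers in $C(\mathcal T)$ gives
$$\|\mathbb A\bar Y_i\|_\infty+\|\mathbb A\xi_{iJ}\bar Z_i\|_\infty+\|\mathbb A\xi_{iJ}X_i^\perp\|_\infty=o_p(1).\tag{4}$$

Let $(B_l)$ be the basis of $\mathcal S$ formed by uniform B-splines restricted to $\mathcal T$. We use the following standard facts (Schumaker 2007; Demko 1977).

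**(S1)** Polynomials $p$ of bounded degree satisfy $\sup_Qp^2\le CK\int_Qp^2$. In particular, $\|k_t\|^2\le CK$.

**(S2)** The $B_l$ are nonnegative, sum to one, and are supported on cubes with $r$ cells per side. For $h\in\mathcal S$, the coefficients of the $B_l$ that do not vanish on $Q$ are bounded by $C\sup_Q|h|$.

**(S3)** The banded matrix $\mathbf G=(K\langle B_l,B_{l'}\rangle)$ has an inverse bounded by $C$ in the $\ell^2$ and $\ell^\infty$ operator norms. Hence $\|\Pi f\|_\infty\le C\|f\|_\infty$. Also, $\|\Pi f-f\|_\infty\to0$ for continuous $f$, at rate $O(K^{-s/d})$ if $f$ is Hölder of order $s\le r$.

For $\eta\in(0,1)$, call subject $i$ *$\eta$-typical* if
$$\|\langle\boldsymbol\psi,\boldsymbol\psi^\top\rangle_i-I\|\le\eta\qquad\text{and}\qquad|\langle Y,\boldsymbol\psi\rangle_i-\langle\bar Y_i,\boldsymbol\psi\rangle|\le\eta\sqrt{W_i}.$$
Note that $|\langle\bar Y_i,\boldsymbol\psi\rangle-\boldsymbol\xi_i|\le|\bar\epsilon_i|$. Fixing one design point shifts the means of the two averages by at most $C/m$ and $C\sqrt{W_i/m}$. Hoeffding's inequality therefore gives, for each $j$,
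$$\Pr(i\text{ is not }\eta\text{-typical}\mid\mathcal F,t_{ij})\le Ce^{-c\eta^2m}.\tag{5}$$

### A.2. Auxiliary Lemmas

All lemmas assume (A1) and (A2).

**Lemma 1.** *Let $\mathcal H$ be a deterministic linear space of bounded functions, of dimension at most $CK$. Let $f$ be admissible, and let $\pi_i$ be $\mathcal F$-measurable with $|\pi_i|\le CW_i$. For $\delta,\rho>0$,*
$$E\sup_{h\in\mathcal H,\ \|h\|_\infty\le\delta}\frac{\mathbb A\{\langle f,h\rangle_i-\langle\bar f_i,h\rangle\}^2+|\mathbb A\pi_i(\|h\|_i^2-\|h\|^2)|}{\|h\|^2+\rho^2}\le\frac Cm+\frac{C\delta}{\rho\sqrt D}.$$

*Proof.* Condition on $\mathcal F$. The linear forms $z_i(h)=\langle f,h\rangle_i-\langle\bar f_i,h\rangle$ are independent and centered. They satisfy $Ez_i(h)^2\le CW_i\|h\|^2/m$ and $|z_i(h)|\le C\delta\sqrt{W_i}$. The mean of $\mathbb Az_i^2$ accounts for the term $C/m$.

Restrict to $\|h\|\le a$, and let $s_i,s_{ij}$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) give
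$$E\sup_h|\mathbb A(z_i^2-Ez_i^2)|\le C\delta\,E\sup_h|\mathbb As_i\sqrt{W_i}\,z_i(h)|,$$
$$E\sup_h|\mathbb A\pi_i(\|h\|_i^2-\|h\|^2)|\le C\delta\,E\sup_h\Big|\frac1{nm}\sum_{i,j}s_{ij}\pi_ih(t_{ij})\Big|.$$
Expand $h$ in an orthonormal basis of $\mathcal H$ and apply Cauchy–Schwarz. Both right sides are then at most $C\delta a(\mathbb AW_i^2/D)^{1/2}$. Apply this on $\|h\|\le\rho$ and on the shells $2^{l-1}\rho<\|h\|\le2^l\rho$. Divide by the denominator, sum over $l$, and average over $\mathcal F$. ∎

The next lemma is a block version of the coherence-reducing reweighting of Cohen et al. (2015).

**Lemma 2.** *Let $V\subset\mathcal S$ have dimension at most $M$, and let $\eta\in(0,1)$. There is $\theta:\mathcal T\to[0,1]$, constant on cells and equal to one outside at most $\eta K$ cells, such that $\|\theta g\|_\infty^2\le C\eta^{-1}\|\theta g\|^2$ for all $g\in V$.*

*Proof.* Let $\mathbf g$ be a basis of $V$, $\mathbf G_Q=\int_Q\mathbf g\mathbf g^\top$, and $a=M/(\eta K)$. For $\gamma>0$, put $\mathbf M=\gamma I+\sum_Qu_Q\mathbf G_Q$. The function $\log\det\mathbf M-a\sum_Q\log u_Q$ attains its minimum over $u\in(0,1]^K$.

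At the minimum, $u_Q\operatorname{tr}(\mathbf M^{-1}\mathbf G_Q)\le a$, with equality when $u_Q<1$. These numbers sum to at most $M$, so at most $\eta K$ weights are below one. Also, $u_Q\mathbf G_Q\preceq a\mathbf M$. The last two properties pass to a subsequential limit as $\gamma\downarrow0$. Take $\theta=\sqrt{u_Q}$ on $Q$ for this limit. Then $\int_Q(\theta g)^2\le a\|\theta g\|^2$, and (S1) finishes the proof. ∎

Under (A3), put
$$\Lambda=(nm)^{2/q},\qquad\kappa_0=1-2/q-\kappa,\qquad R=(nm)^{\kappa_0/2}.$$
Then $D/\Lambda\ge cR^2$. The $\mathcal F$-measurable event $\{\max W_{ij}\le\Lambda,\ \mathbb AW_i\le C\}$ holds whp. The next two proofs condition on $\mathcal F$ within this event.

**Lemma 3.** *Assume (A3), and let $f,f'$ be admissible. Uniformly over cells $Q$ and polynomials $p$ of coordinate degree at most $2r-2$ with $\sup_Q|p|\le1$,*
$$\langle f,f'p\rangle_Q=\frac1D\sum_{i,j}\int_Qf_{ij}f'_{ij}p+o_p(1).$$

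*Proof.* It suffices to treat the monomials rescaled to each cell. The sum $D\langle f,f'p\rangle_Q$ has independent terms bounded by $C\Lambda$, with total variance at most $C\Lambda D$. By Bernstein's inequality and a union bound, an error above $x\in(0,1)$ has probability at most $CK\exp(-cx^2D/\Lambda)\to0$. ∎

Given $\eta$ and a set of cells $U'$, call subject $i$ *regular* if it is $\eta$-typical and $N_i(U')\le\eta m$. The following bound uses a union over pairs of sets, as in discrepancy arguments for random graphs (Feige and Ofek 2005).

**Lemma 4.** *Assume (A3) and $m\to\infty$, and fix $\eta\in(0,1)$. Whp, for all nonempty $U\subset U'$ with $|U'|\le\min(R|U|,\eta K/4)$,*
$$\sum_{i\text{ irregular},\ N_i(U)\ge1}mW_i\le\eta^2D|U|.$$

*Proof.* Fix $U,U'$, and let $I_i$ indicate that $i$ appears in the sum. Given any one of its design points, subject $i$ has $N_i(U')>\eta m$ with probability at most $\exp\{1-\eta m+(e-1)\eta m/4\}\le e^{1-\eta m/2}$. Together with (5), this gives $EI_i\le Cm|U|K^{-1}e^{-2am}$ for some $a=a(\eta)>0$.

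For $\vartheta=a/\Lambda$, we have $Ee^{\vartheta mW_iI_i}\le1+\vartheta mW_ie^{am}EI_i$. By independence,
$$E\exp\Big(\vartheta\sum_imW_iI_i\Big)\le\exp(C\vartheta D|U|\,me^{-am}).$$
For large $n$, the bound thus fails for this pair with probability at most $\exp\{-a\eta^2D|U|/(2\Lambda)\}$. There are at most $(K+1)^{2Ru}$ pairs with $|U|=u$. Since $R\log(K+1)=o(D/\Lambda)$, the sum over $u\ge1$ tends to zero. ∎

**Lemma 5.** *If $D\to\infty$, then $\|\widehat\mu-\mu\|_\bullet=o_p(1)$. Under (A3), $\|\widehat\mu-\mu\|_\infty=o_p(1)$ and $\|\widehat\mu-\mu\|=O_p(\rho_n)$.*

*Proof.* The function $\widehat\mu-\Pi\mu$ is the empirical projection of $Y+\mu-\Pi\mu$ onto $\mathcal S$. For the first claim, it suffices to bound the projection of $Y$ onto the larger space of piecewise polynomials of order $r$. This projection acts cell by cell, with rank at most $r^d$. Given the design, the values of $Y$ in $Q$ are centered, with covariance matrix of norm at most $C\max_iN_i(Q)$. The expected squared seminorm of the projection is therefore at most
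$$CD^{-1}E\max_iN_i(Q)\le CD^{-1}\{nEN_1(Q)^2\}^{1/2}\le C(D^{-1}+n^{-1})^{1/2}.$$

Under (A3), Lemma 3 shows that the banded matrix $\widehat{\mathbf G}=(K\langle B_l,B_{l'}\rangle_\bullet)$ differs from $\mathbf G$ by $o_p(1)$, uniformly over entries. Its inverse thus obeys the bounds in (S3) whp. The coefficient vector of $\widehat\mu-\Pi\mu$ is $\widehat{\mathbf G}^{-1}u$, where $u_l=K\langle Y+\mu-\Pi\mu,B_l\rangle_\bullet$. Lemma 3 and (4) give $\max_l|u_l|=o_p(1)$. Finally, $Eu_l=0$ and $Eu_l^2\le C(n^{-1}+D^{-1})$, while whp $\|\widehat\mu-\Pi\mu\|^2\le C|u|^2/K$. ∎

### A.3. Proof of Theorem 1

Let $\mathcal E(V;f)$ be the average over $i$ of the squared $\|\cdot\|_i$-norm of the $\|\cdot\|_i$-projection of $f$ onto $V$. Suppose $D\to\infty$. By (1) and Lemma 5,
$$\mathcal E(\widehat V_J;Y)\ge\sup_{g\in\mathcal S}\mathcal E(\widehat V_{J-1}+\operatorname{span}g;Y)-o_p(1).\tag{6}$$
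The cell frequencies satisfy $E\sum_Q|\,\|1_Q\|_\bullet^2-1/K|\le D^{-1/2}$. Hence, for fixed $\eta$ and admissible $f$, Cauchy–Schwarz gives whp
$$\|1_U\|_\bullet^2\le2\eta,\qquad\|f1_U\|_\bullet^2\le C\sqrt\eta\qquad\text{whenever }|U|\le\eta K.\tag{7}$$

*Part (i).* Fix $\eta$ and an admissible $f$. For $V\subset\mathcal S$ of dimension at most $M$, take $\theta$ from Lemma 2. For $g\in V$, we have $\langle f,g\rangle_i=\langle f,\theta g\rangle_i+\langle(1-\theta)f,g\rangle_i$ and $\|\theta g\|_i\le\|g\|_i$. Therefore
$$\mathcal E(V;f)^{1/2}\le\mathcal E(\theta V;f)^{1/2}+\|(1-\theta)f\|_\bullet .$$

Let $\mathbf g$ be an orthonormal basis of $\theta V$, and put $\mathbf M_i=\langle\mathbf g,\mathbf g^\top\rangle_i$. The entries of $\mathbf g$ and $\mathbf g\mathbf g^\top$ are piecewise polynomials bounded by $C/\eta$. Apply Lemma 1 with $\rho=1$ to the arrays $f$ and $\sqrt{W_i}$. Uniformly in $V$,
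$$\mathbb A|\langle f,\mathbf g\rangle_i-\langle\bar f_i,\mathbf g\rangle|^2+\mathbb AW_i\|\mathbf M_i-I\|^2=o_p(1).$$
For fixed $x\in(0,1)$, subjects with $\|\mathbf M_i-I\|>x$ thus contribute $o_p(1)$ to $\mathcal E(\theta V;f)$. For the others, the squared norm of the projection is at most $|\langle f,\mathbf g\rangle_i|^2/(1-x)$. Take $x$ small and use (7). Whp, simultaneously for all $V$,
$$\mathcal E(V;f)\le\mathbb A\|P_{\theta V}\bar f_i\|^2+C\eta^{1/4},\tag{8}$$
where $P_{\theta V}$ is the $L^2$ projection and $C$ does not depend on $\eta$.

We prove by induction that
$$\mathcal E(\widehat V_J;Y)\ge\sum_{k\le J}\lambda_k-o_p(1),\qquad\mathcal E(\widehat V_J;\xi_{J+1}\psi_{J+1})=o_p(1)\ \text{ if }J<M.\tag{9}$$
Both claims are trivial for $J=0$. Assume them for $J-1$, and let $\widehat f$ be the subjectwise projection of $Y$ onto $\widehat V_{J-1}$. The second claim gives $\langle\widehat f,\xi_J\psi_J\rangle_\bullet=o_p(1)$. Both $\langle Y,\xi_J\psi_J\rangle_\bullet$ and $\|\xi_J\psi_J\|_\bullet^2$ tend to $\lambda_J$ in probability. Hence
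$$\|Y-\widehat f-\xi_J\Pi\psi_J\|_\bullet^2=\|Y-\widehat f\|_\bullet^2-\lambda_J+o_p(1),$$
and (6) yields the first claim for $J$.

Now apply (8) with $V=\widehat V_J$ and $f=Y$, and put $p_k=\|P_{\theta V}\psi_k\|^2$. Since $\mathbb A\bar Y_i\otimes\bar Y_i\to\Gamma$ in operator norm in probability, whp $\sum_k\lambda_kp_k\ge\sum_{k\le J}\lambda_k-C\eta^{1/4}$. Since $\sum_kp_k\le J$ and $\lambda_J>\lambda_{J+1}$, it follows that
$$\sum_{k>J}p_k\le\sum_{k\le J}(1-p_k)\le C\eta^{1/4}.$$
Using (8) with $f=\xi_{J+1}\psi_{J+1}$ proves the second claim in (9), because $\eta$ is arbitrary.

The last display also provides $g\in\widehat V_J$ with $\|\theta g-\psi_J\|^2\le C\eta^{1/4}$. By (S1), (S3), and Markov's inequality, for large $n$ the fraction of cells with $\sup_Q|g-\psi_J|>x$ is at most $\eta+C\eta^{1/4}/x^2$. Taking $\eta$ small proves (i).

*Part (ii).* Choose at least $K/(2r)^d$ B-splines with disjoint supports of volume $r^d/K$. For large $K$, each support contains no design point with probability at least $e^{-2r^dD}$. These events are pairwise negatively correlated. By Chebyshev's inequality, whp the number of empty supports is at least half its mean, provided that mean diverges. If $B$ is a sum of such unobserved B-splines, then $\widehat\psi_1+tB$, after normalization, also satisfies (1).

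If $D\le\log K/(4r^d)$ along a subsequence, an empty support exists whp. For large $t$, the normalized function is close to $B/\|B\|$ for a single B-spline $B$. Its inner product with $\psi_1$ then tends to zero, which proves the $L^2$ claim.

If $D$ is bounded along a subsequence, whp a fixed positive fraction of the supports is empty. The set $\Omega=\{|\psi_1|>1/2\}$ has volume $v>0$. Let $B$ be the sum of $\lceil aK\rceil$ unobserved B-splines, with $a>0$ so small that their supports have total volume below $v/2$. Take $x<\min(a,v/2,1/4)$.

Suppose $u(\widehat\psi_1+tB)$ is within $x$ of $\psi_1$ outside $xK$ cells. It is then bounded by $\|\psi_1\|_\infty+1$ on one entire support, so $|u|\le C/t$ for large $t$. For a sufficiently large data-dependent $t$, this forces $\|u\widehat\psi_1\|_\infty\le1/4$. The error then exceeds $1/4$ on a subset of $\Omega$ of volume greater than $v/2$, a contradiction.

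*Part (iii).* Take a polynomial $\phi$ with $\int\phi=0$, $\int\phi^2=1$, and $\int\phi^3\ne0$. Let $X=\xi_1+\xi_2\phi$, where the scores are independent, bounded, and centered, with variances $\lambda_1>\lambda_2>0$. Then $\psi_1=1$ and $\beta_{12}=\lambda_2\int\phi^3$. Pass to a subsequence on which $m\ge2$ is constant.

The function $F(u)=E\{\langle Y,1+u\phi\rangle_i^2/\|1+u\phi\|_i^2\}$ is differentiable near zero. With $\bar\phi=\langle\phi,1\rangle_i$,
$$F'(0)=2E\{\langle Y,1\rangle_i\langle Y,\phi-\bar\phi\rangle_i\}=2\lambda_2E\{\bar\phi(\|\phi\|_i^2-\bar\phi^2)\}=2\lambda_2\frac{m-1}{m^2}\int\phi^3\ne0 .$$
Fix a small $u$ with $1+u\phi\ge1/2$ and $F(u)>F(0)$. Using $g=\Pi(1+u\phi)$ in (6) gives $\mathcal E(\widehat V_1;Y)\ge F(u)-o_p(1)$.

Suppose some $g\in\widehat V_1$ is within $x$ of $1$ outside $xK$ cells. By (7), whp at most a fraction $2mx$ of the subjects visit those cells. For every other subject, the projections onto $g$ and onto $1$ differ by at most $Cx$ in operator norm. Hence $\mathcal E(\widehat V_1;Y)\le F(0)+C\sqrt{mx}+o_p(1)$. For small fixed $x$, the probability that such a $g$ exists therefore tends to zero. ∎

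### A.4. Proof of Theorem 2

We use induction on $J$. The idea is that resetting the fit to the truth near its worst cells would lower $L_n$ by more than (1) permits.

Fix $\delta_0\in(0,1)$. We will choose a small $\omega>0$ and then a small $\gamma>0$, both independent of $\delta_0$. The constants $C,c_0,c_1,c_2$ do not depend on these three numbers. Take $l_0$ with $(1+\omega)^{l_0}>C_\omega:=(2rl_0+1)^d$, and set
$$k_0=\lceil4/\kappa_0\rceil,\qquad\eta=(\delta_0\gamma^{k_0})^2,\qquad x=\eta/(4C_\omega+4).$$

Put $\nu=\widehat\mu-\mu$ and $\mathbf g^0=(\widehat\psi_1,\dots,\widehat\psi_{J-1},\Pi\psi_J)^\top$. By Lemma 5 and induction, whp $\|\nu\|_\infty+\|\mathbf g^0-\boldsymbol\psi\|_\infty\le\eta$. By Lemma 3 and (4), whp, for every cell $Q$ and every $p\in\mathcal S$,
$$\|\sqrt{W_{ij}+W_i}\|_Q\le C,\quad\|\bar\epsilon_i\|_Q\le\eta,\quad|\langle Z,\xi_Jp\rangle_Q|\le\eta\sup_Q|p|,\quad\|\xi_Jp\|_Q\ge c_0\sup_Q|p|.\tag{10}$$
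By Theorem 1(i), whp some $g\in\widehat V_J$ is within $x$ of $\psi_J$ outside $xK$ cells. We work on these events and on that of Lemma 4.

Let $\mathbf g=(\widehat\psi_1,\dots,\widehat\psi_{J-1},g)^\top$. Its Gram matrix outside the exceptional cells is within $C\eta$ of $I$, so $\mathbf g$ is a basis of $\widehat V_J$. Put $h=g-\Pi\psi_J$ and $e_Q=\sup_Q|h|$. Suppose, for a contradiction, that $\|h\|_\infty>\delta_0$.

*Step 1: Choosing the cells.* The sets $\{Q:e_Q>\delta_0\gamma^k\}$, $0\le k\le k_0$, are increasing and nonempty, and each has at most $xK$ cells. Since $R^{k_0/2}\ge K$, there is $k<k_0$ such that, with $\delta=\delta_0\gamma^k$ and $\delta'=\gamma\delta\ge\sqrt\eta$,
$$S=\{Q:e_Q>\delta\},\qquad S^+=\{Q:e_Q>\delta'\}\qquad\text{satisfy}\qquad|S^+|\le R^{1/2}|S|.$$

Let $S_l$ consist of the cells within $rl$ steps, in every coordinate, of a cell in $S$. Put $\Sigma_l=\sum_{Q\in S_l}\min(e_Q,\delta)^2$. Then $\Sigma_0=\delta^2|S|$ and $\Sigma_{l_0}\le C_\omega\Sigma_0$. Hence $\Sigma_{l+1}\le(1+\omega)\Sigma_l$ for some $l<l_0$. Set $U=S_{l+1}$ and $\Sigma=\Sigma_{l+1}$.

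Obtain $h'$ from $h$ by deleting every B-spline that does not vanish on $S_l$, and put $e'_Q=\sup_Q|h'|$. By (S2), $h'=0$ on $S_l$, $h'=h$ outside $U$, and $e'_Q\le Ce_Q$. Consequently,
$$\|h'\|_\infty\le C,\qquad\sum_{Q\in U}e_Q'^2\le C\omega\Sigma,\qquad\delta^2|U|\le C_\omega\Sigma,\qquad\Sigma\ge\eta.\tag{11}$$
Our competitor is $V'=\widehat V_{J-1}+\operatorname{span}(\Pi\psi_J+h')$.

Define regularity using $U'=U\cup S^+$. For large $n$, $|U'|\le R|U|$ and $|U'|\le(C_\omega+1)xK=\eta K/4$, so Lemma 4 applies. Call $Q\in U$ *clean* if $\sum_{i\text{ irregular}}W_iN_i(Q)\le\eta D$. By Lemma 4, at most $\eta|U|$ cells of $U$ are not clean.

*Step 2: Fitting scores outside $U$.* For a regular subject, let $\widetilde{\mathbf a}_i$ be the least-squares coefficients of $Y-\nu$ on $\mathbf g$, using only points outside $U$. We have $|\mathbf g-\boldsymbol\psi|\le2\delta'$ outside $U'$, $|\mathbf g|\le C$ outside $U$, and $N_i(U')\le\eta m$. Divide the normal equations by $m$. Their matrix is then within $C\delta'\le1/2$ of $I$, and their right side is within $C\delta'\sqrt{W_i}$ of $\langle Y,\boldsymbol\psi\rangle_i$. Typicality gives
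$$|\widetilde{\mathbf a}_i-\boldsymbol\xi_i|\le C(\delta'\sqrt{W_i}+|\bar\epsilon_i|).\tag{12}$$

For regular subjects, set $\widetilde\xi_i=\widetilde a_{iJ}$ and $\widetilde Z_{ij}=Y_{ij}-\nu-\widetilde{\mathbf a}_i^\top\mathbf g^0$. Set both to zero for irregular subjects. Define $F_Q(p)=\|\widetilde Z-\widetilde\xi p\|_Q^2$. By (10) and (12), on every cell
$$\|\widetilde Z\|_Q+\|\widetilde\xi\|_Q\le C,\qquad\|\widetilde Z-Z1_{\rm regular}\|_Q\le C\delta'.$$
On a clean cell, also $\|\widetilde\xi-\xi_J\|_Q\le C\delta'$. There (10) yields $|\langle\widetilde Z,\widetilde\xi p\rangle_Q|\le C\delta'\sup_Q|p|$ and, for small $\gamma$, $\|\widetilde\xi p\|_Q\ge(c_0/2)\sup_Q|p|$. Thus, on clean cells,
$$F_Q(h)\ge F_Q(0)+c_1e_Q^2-C\delta'^2,\qquad F_Q(h')\le F_Q(0)+Ce_Q'^2+C\delta'^2.\tag{13}$$

*Step 3: Comparing the fits.* Consider a regular subject. Under $V'$, use the scores $\widetilde{\mathbf a}_i$. Under $\widehat V_J$, the scores $\widetilde{\mathbf a}_i+\mathbf b$ raise the residual sum of squares outside $U$ by at least $m|\mathbf b|^2/2\ge N_i(U)|\mathbf b|^2/(2\eta)$. Assign $|\mathbf b|^2/(2\eta)$ of this increase to each point in $U$, and use
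$$\min_{\mathbf b}\Big\{\frac{|\mathbf b|^2}{2\eta}+(z-\mathbf b^\top\mathbf g(t))^2\Big\}=\frac{z^2}{1+2\eta|\mathbf g(t)|^2}.$$
Here $z=(\widetilde Z-\widetilde\xi h)(t)$, and $|\mathbf g|^2\le C(1+e_Q^2)$ on $Q$.

An irregular subject with no point in $U$ has the same loss under both spaces. For any other irregular subject, the residual sum of squares under $V'$ is at most $CmW_i$. Summing over subjects and applying Lemma 4,
$$K\{L_n(\widehat V_J)-L_n(V')\}\ge\sum_{Q\in U}\Big\{\frac{F_Q(h)}{1+C\eta(1+e_Q^2)}-F_Q(h')\Big\}-C\eta^2|U|.$$

Since $F_Q(0)\le C$ and $\eta$ is small, (13) bounds the summand of a clean cell below by
$$\frac{c_1e_Q^2/2}{2+e_Q^2}-Ce_Q'^2-C\delta'^2\ \ge\ c_2\min(e_Q,\delta)^2-Ce_Q'^2-C\delta'^2 .$$
Each of the remaining summands, of which there are at most $\eta|U|$, is at least $-C$. By (11) and $\eta\le\delta'^2=\gamma^2\delta^2$,
$$K\{L_n(\widehat V_J)-L_n(V')\}\ge(c_2-C\omega-C\gamma^2C_\omega)\Sigma\ge c_2\eta/2,$$
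once $\omega$ and then $\gamma$ are small enough. By (1), the left side is at most $1/D\to0$. This is a contradiction.

Hence whp $\|g-\psi_J\|_\infty\le2\delta_0$. Orthogonalizing $g$ against $\widehat V_{J-1}$ and normalizing gives $\|\widehat\psi_J-\psi_J\|_\infty\le C\delta_0$ for small $\delta_0$. Since $\delta_0$ is arbitrary, the theorem follows. ∎

### A.5. Proof of Theorem 3

Let $\mathcal H=\mathcal S+\operatorname{span}(\mu,\psi_1,\dots,\psi_M)$. Let $\chi_i$ indicate that subject $i$ is $m^{-1/4}$-typical. For such a subject, let $\mathbf a_i=\boldsymbol\xi_i+\mathbf d_i$ be the least-squares coefficients of $Y$ on $\boldsymbol\psi$, with residual $\widehat Z_{ij}=Z_{ij}-\mathbf d_i^\top\boldsymbol\psi$. Then
$$|\mathbf d_i|\le C\eta_i,\qquad\text{where }\ \eta_i=m^{-1/4}\sqrt{W_i}+|\bar\epsilon_i|,\quad\eta_i^2\le4W_i,\quad E(W_i\eta_i^2)\to0 .$$

*Step 1: Expansion of the criterion.* Let $\delta_n\to0$ be deterministic. Let $\nu$ and the entries of $\mathbf h=(h_1,\dots,h_J)^\top$ range over the functions in $\mathcal H$ bounded by $\delta_n$. Put $N^2=\|\mathbf h\|^2+\|\nu\|^2+\rho_n^2$ and
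$$\ell_i=\min_{\mathbf a}\|Y-\nu-\mathbf a^\top(\boldsymbol\psi+\mathbf h)\|_i^2 .$$
We claim that, uniformly in $(\mathbf h,\nu)$,
$$\mathbb A\ell_i=c_n(\nu)+\sum_{k\le J}\{H_k(h_k)-2\Phi_k(h_k)\}+o_p(N^2),\tag{14}$$
where $c_n(\nu)$ does not depend on $\mathbf h$, and
$$H_k(h)=\langle P^\perp h,(\lambda_k-\Gamma)P^\perp h\rangle,\qquad\Phi_k(h)=\mathbb A\chi_ia_{ik}\langle\widehat Z,h\rangle_i .$$

For a typical subject, put $f_i=\nu+\mathbf a_i^\top\mathbf h$. Since $\langle\widehat Z,\boldsymbol\psi\rangle_i=0$, minimizing over $\mathbf a-\mathbf a_i$ gives the identity
$$\ell_i=\|\widehat Z\|_i^2-2\langle\widehat Z,f_i\rangle_i+\|f_i\|_i^2-\mathbf v_i^\top\mathbf M_i^{-1}\mathbf v_i,\qquad\mathbf v_i=\langle\mathbf h,\widehat Z\rangle_i-\langle\boldsymbol\psi+\mathbf h,f_i\rangle_i .$$
Here $\mathbf M_i$ is the empirical Gram matrix of $\boldsymbol\psi+\mathbf h$, and $\|\mathbf M_i-I\|\le m^{-1/4}+C\delta_n$.

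Let $f_i^0=\nu+\boldsymbol\xi_i^\top\mathbf h$ and $\mathbf v_i^0=\langle\mathbf h,X_i^\perp\rangle-\langle\boldsymbol\psi,f_i^0\rangle$. Then $\|f_i-f_i^0\|_i\le C\eta_i\|\mathbf h\|_i$, and
$$\begin{aligned}|\mathbf v_i-\mathbf v_i^0|\le{}&|\langle\mathbf h,Z\rangle_i-\langle\mathbf h,\bar Z_i\rangle|+|\langle\boldsymbol\psi,f_i^0\rangle_i-\langle\boldsymbol\psi,f_i^0\rangle|\\&+C\eta_i(\|\mathbf h\|_i+\|\mathbf h\|)+C\delta_n\|f_i^0\|_i .\end{aligned}$$
Apply Lemma 1 with $\delta=2\delta_n$ and $\rho=\rho_n\ge D^{-1/2}$. Use the arrays $Z,\psi_k,\xi_l\psi_k$ and the weights $1,\xi_{ik},\xi_{ik}\xi_{il},\eta_i^2$, treating products of different functions by polarization. This gives
$$\mathbb A\chi_i\{\|f_i-f_i^0\|_i^2+|\mathbf v_i-\mathbf v_i^0|^2\}+|\mathbb A(\|f_i^0\|_i^2-\|f_i^0\|^2)|=o_p(N^2).$$
Each of $\ell_i$, $\|f_i^0\|_i^2$, and $|\mathbf v_i^0|^2$ is at most $CW_i$. By (5), atypical subjects contribute $O_p(e^{-c\sqrt m})=o_p(\rho_n^2)$ to their averages.

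It remains to evaluate $\mathbb A(\|f_i^0\|^2-|\mathbf v_i^0|^2)$. This is a quadratic form in $(\mathbf h,\nu)$ whose coefficients are the first two sample moments of the $X_i$, and these converge in norm. It therefore equals its mean up to $o_p(N^2)$. Since $X^\perp$ is centered and uncorrelated with $\boldsymbol\xi$, that mean is $\|P^\perp\nu\|^2+\sum_kH_k(h_k)$. This proves (14).

*Step 2: The linear term.* Define the continuous function
$$\beta=P^\perp\{v_J\psi_J-\Gamma(w_J\psi_J)\}=\sum_{k>J}\beta_{Jk}\psi_k,$$
and put $F_n=\mathbb A\xi_{iJ}X_i^\perp+\beta/m$. We claim that, uniformly over $h\in\mathcal H$,
$$\Phi_J(h)=\langle F_n+\zeta_J,P^\perp h\rangle+o_p(\rho_n)\|h\|.\tag{15}$$
Since $\Phi_J(\psi_k)=0$ for $k\le J$, we may take $h\in P^\perp\mathcal H\subset\mathcal H$.

The centered form $\Xi(h)=\mathbb A\xi_{iJ}\{\langle Z,h\rangle_i-\langle X_i^\perp,h\rangle\}$ has variance at most $C\|h\|^2/(nm)$ for each fixed $h$. It equals $\langle\zeta_J,h\rangle$ on $\mathcal S$, which has codimension at most $M+1$ in $\mathcal H$. Hence, uniformly on $\mathcal H$, $\Xi(h)=\langle\zeta_J,h\rangle+O_p\{(nm)^{-1/2}\}\|h\|$. It remains to study the average of
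$$\varphi_i(h)=\chi_ia_{iJ}\langle\widehat Z,h\rangle_i-\xi_{iJ}\langle Z,h\rangle_i .$$

For its fluctuation, note that
$$\varphi_i(h)^2\le C\eta_i^2\{\langle Z,h\rangle_i^2+W_i|\langle\boldsymbol\psi,h\rangle_i|^2\}+C(1-\chi_i)W_i^2\|h\|_i^2 .$$
Sum over an orthonormal basis of $P^\perp\mathcal H$ and take expectations, first given $\mathcal F$. Bessel's inequality and (5) bound the result by
$$CE(W_i\eta_i^2)(1+K/m)+CKe^{-c\sqrt m}=o(1+K/m).$$
Thus the linear form $\mathbb A\varphi_i-E\varphi_1$ has norm $o_p(\rho_n)$.

For its mean, drop the index $i$ and write
$$\boldsymbol\Delta=\langle\boldsymbol\psi,\boldsymbol\psi^\top\rangle_i-I,\quad\mathbf u=\langle Z,\boldsymbol\psi\rangle_i,\quad\mathbf w=\langle\boldsymbol\psi,h\rangle_i,\quad z=\langle Z,h\rangle_i,\quad z_0=\langle X^\perp,h\rangle .$$
Take $\|h\|=1$ and put $A=1+\|X\|_\infty$. Given $X$, each of $\boldsymbol\Delta,\mathbf u,\mathbf w,z-z_0$ is an average of $m$ centered iid terms. The conditional $L^8$ norm of $\boldsymbol\Delta$, the $L^4$ norm of $\mathbf u/A$, and the $L^2$ norms of $\mathbf w$ and $(z-z_0)/A$ are all $O(m^{-1/2})$.

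When $\chi=1$, we have $\mathbf d=(I+\boldsymbol\Delta)^{-1}\mathbf u$. So $a_J\langle\widehat Z,h\rangle_i=(\xi_J+d_J)(z-\mathbf d^\top\mathbf w)$ differs from
$$\Theta=\xi_Jz+u_Jz-(\boldsymbol\Delta\mathbf u)_Jz_0-\xi_J\mathbf u^\top\mathbf w$$
by at most
$$C|\mathbf u|\{\|\boldsymbol\Delta\||z-z_0|+\|\boldsymbol\Delta\|^2|z|+A\|\boldsymbol\Delta\||\mathbf w|+|\mathbf u||\mathbf w|\}.$$
By Hölder's inequality, this bound has mean $O(m^{-3/2})$. The conditional $L^{4/3}$ norm of $\Theta$ is at most $CA^2$, so (5) gives $E|(1-\chi)\Theta|\le Ce^{-c\sqrt m}$.

Because $E(\xi_JX^\perp)=0$, the first and last terms of $\Theta$ have mean zero. For the other two,
$$E(u_Jz)=\frac1m\int(v_J+\sigma^2)\psi_Jh,\qquad E\{(\boldsymbol\Delta\mathbf u)_J\mid X\}=\frac1m\langle w_J\psi_J,X^\perp\rangle .$$
As $Ph=0$, it follows that $E\varphi_1(h)=\langle\beta,h\rangle/m+O(m^{-3/2})$. This proves (15).

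*Step 3: Locating the minimizer.* Let
$$\mathcal R=\sum_{k>J}\frac{\psi_k\otimes\psi_k}{\lambda_J-\lambda_k},\qquad T=\mathcal RF_n,\qquad A_J=\Pi\psi_J-\psi_J .$$
The functions $A_J$, $T$, and $\zeta_J$ have norm $O_p(\rho_n)$. For each fixed Hilbert–Schmidt operator $\mathcal K$,
$$\mathcal KA_J=o(\rho_n),\qquad\mathcal K\zeta_J=o_p(\rho_n),\qquad(I-\Pi)T=o_p(\rho_n).\tag{16}$$
The first relation holds because $\Pi\to I$ strongly, so that $\|\mathcal K(I-\Pi)\|\to0$. The second holds because the covariance operator of $\zeta_J$ has norm at most $C/(nm)$. The third follows by computing the second moment and using dominated convergence. Since $\mathcal R-\lambda_J^{-1}I$ is Hilbert–Schmidt,
$$T^*:=\mathcal R(F_n+\zeta_J)=T+\zeta_J/\lambda_J+o_p(\rho_n).$$

Take $h^*=A_J+\Pi T+\zeta_J/\lambda_J$, so that $\psi_J+h^*\in\mathcal S$. We check that $\|h^*\|_\infty=o_p(1)$. For $A_J$, use (S3). For $\Pi T$, use (S3), (4), the identity $\lambda_JT=F_n+\Gamma T$, and boundedness of the kernel of $\Gamma$. The coefficient vector of $\zeta_J$ is $\mathbf G^{-1}(K\Xi(B_l))_l$, whose entries are uniformly $o_p(1)$ by Lemma 3, (4), and (S3).

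Write $\widehat h_k=\widehat\psi_k-\psi_k$ and $e=\widehat h_J-h^*\in\mathcal S$. Assume (2) for all $k<J$. By Theorem 2 and Lemma 5, we can choose $\delta_n\to0$ so that whp it bounds $\widehat\mu-\mu$, $h^*$, and all $\widehat h_k$. Completing the square gives
$$H_J(h)-2\langle F_n+\zeta_J,P^\perp h\rangle=H_J(h-T^*)-H_J(T^*).$$
Use $g=\psi_J+h^*$ in (1). Then (14) and (15) yield
$$H_J(e+h^*-T^*)-H_J(h^*-T^*)\le o_p(\|e\|^2+\rho_n^2).$$
Here $h^*-T^*=A_J+o_p(\rho_n)$ and $\langle e,A_J\rangle=0$. The operator of $H_J$ differs from $\lambda_JI$ by a Hilbert–Schmidt operator, so by (16) the cross term is $o_p(\rho_n)\|e\|$. Therefore
$$(\lambda_J-\lambda_{J+1})\|P^\perp e\|^2\le o_p(\|e\|^2+\rho_n^2).\tag{17}$$

Orthonormality gives, for $k<J$,
$$\langle\widehat h_J,\psi_J\rangle=-\tfrac12\|\widehat h_J\|^2,\qquad\langle\widehat h_J,\psi_k\rangle=-\langle\widehat h_k,\psi_J\rangle-\langle\widehat h_k,\widehat h_J\rangle.\tag{18}$$
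Hence $\|Pe\|\le O_p(\rho_n)+o_p(\|e\|)$. With (17), this gives $\|e\|=O_p(\rho_n)$ and then $\|P^\perp e\|=o_p(\rho_n)$. By (16),
$$P^\perp\widehat h_J=A_J+T+\zeta_J/\lambda_J+o_p(\rho_n).$$
For $k<J$, (18) together with (2) and (16) at index $k$ gives
$$\langle\widehat h_J,\psi_k\rangle=\frac{\mathbb A\xi_{iJ}\xi_{ik}+\beta_{Jk}/m}{\lambda_J-\lambda_k}+o_p(\rho_n).$$
The component along $\psi_J$ is $O_p(\rho_n^2)$. This proves (2).

*Step 4: The squared norm.* We have $\langle A_J,\zeta_J\rangle=0$. The sequence $(G_{nJ}/\sqrt n+b_J/m)/\rho_n$ is tight in $L^2$. The sequences $A_J/\rho_n$ and $\zeta_J/\rho_n$ are bounded in probability, and by (16) their projections onto any fixed finite-dimensional space vanish. All cross terms among these three parts are thus $o_p(\rho_n^2)$. It remains to show that $D\|\zeta_J\|^2\to\lambda_J^2\tau_J$ in probability.

Write $\zeta_J=(nm)^{-1}\sum\zeta_{ij}$. Given the surfaces, the $\zeta_{ij}$ are independent and centered, with covariance operators at most $C(1+\|X_i\|_\infty)^4\Pi$. The off-diagonal part of $D\|\zeta_J\|^2$ therefore has conditional mean zero and conditional variance $O_p(1/K)$.

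The diagonal part is the average of the iid variables $(mK)^{-1}\sum_j\|\zeta_{ij}\|^2$. They are bounded by $Cm^{-1}\sum_jW_{ij}^2$, so they are uniformly integrable and obey the weak law of large numbers. Their mean is
$$\int E[\xi_J^2\{X^\perp(t)^2+\sigma^2\}]\,\frac{\|k_t\|^2}K\,dt+O(1/K).$$
The measure $K^{-1}\|k_t\|^2dt$ has total mass $\dim\mathcal S/K\to1$. Its mass on a box is at least $1/K$ times the number of B-splines supported in that box, and this lower bound tends to the volume of the box. The measure thus converges weakly to Lebesgue measure. The function being integrated against it is continuous, so the mean tends to $\lambda_J^2\tau_J$. ∎

### A.6. Proofs for Section 4

*Proof of Corollary 1.* The inequality $q>2+d/s$ gives (A3) with $\kappa=d/(2s+d)$. By (S3), $\rho_n^2\asymp\varepsilon_n^2+m^{-2}$, and Theorem 3 gives the rate. The stated condition on $m$ is equivalent to $m^{-2}=O(\varepsilon_n^2)$. If it fails, then $m\varepsilon_n\to0$ along a subsequence. On that subsequence, (3) gives $m^2\|\widehat\psi_J-\psi_J\|^2\to\|b_J\|^2>0$ in probability. ∎

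*Proof of Theorem 4.* Write $y_{ij}k_{t_{ij}}=\Pi X_i+u_{ij}$. Given $X_i$, the $u_{ij}$ are iid and centered, with covariance operator at most $C(1+\|X_i\|_\infty)^2\Pi$. Then
$$\widetilde\Gamma=\mathbb A\,\Pi X_i\otimes\Pi X_i+\frac1{nm}\sum_{i,j}(\Pi X_i\otimes u_{ij}+u_{ij}\otimes\Pi X_i)+\frac1{nm(m-1)}\sum_i\sum_{j\ne l}u_{ij}\otimes u_{il}.$$
The last two terms have mean squared Hilbert–Schmidt norms $O\{K/(nm)\}$ and $O\{K^2/(nm^2)\}$. Thus $\mathcal D=\widetilde\Gamma-\Gamma$ has norm $o_p(1)$. By (A2), the eigenvalue error $\widetilde\lambda_J-\lambda_J$ and the function $h=\widetilde\psi_J-\psi_J$ are also $o_p(1)$.

Apply $\mathcal R'=\sum_{k\ne J}(\lambda_J-\lambda_k)^{-1}\psi_k\otimes\psi_k$ to the identity
$$(\lambda_J-\Gamma)h=\mathcal D\psi_J+\mathcal Dh-(\widetilde\lambda_J-\lambda_J)(\psi_J+h).$$
Since $\langle h,\psi_J\rangle=-\|h\|^2/2$, we obtain $h=\mathcal R'\mathcal D\psi_J+o_p(\|h\|)$.

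In $\widetilde\Gamma\psi_J$, the terms containing a factor $\langle u_{ij},\psi_J\rangle$ have mean squared norm $O\{1/(nm)+K/(nm^2)\}=o(\rho_n^2)$. The remaining terms have mean $\Pi\Gamma\Pi\psi_J=\lambda_J(\psi_J+A_J)+o(\rho_n)$. In their centered part, replace $\langle X_i,\Pi\psi_J\rangle$ by $\xi_{iJ}$ and the factor $\Pi X_i$ by $X_i$. A second-moment calculation shows that this changes them by $o_p(\rho_n)$. Hence
$$\mathcal D\psi_J=\lambda_JA_J+(\mathbb A\xi_{iJ}X_i-\lambda_J\psi_J)+\widetilde\zeta+o_p(\rho_n),\qquad\widetilde\zeta=\frac1{nm}\sum_{i,j}\xi_{iJ}u_{ij}.$$

The function $\widetilde\zeta$ is $\zeta_J$ with $X$ in place of $X^\perp$, and it satisfies (16). Since $\mathcal R'-\lambda_J^{-1}I$ is Hilbert–Schmidt,
$$h=A_J+G_{nJ}/\sqrt n+\widetilde\zeta/\lambda_J+o_p(\rho_n).$$
Step 4 of Section A.5 now gives the squared norm, with constant $\lambda_J^{-2}E\{\xi_J^2(\sigma^2+\|X\|^2)\}=\widetilde\tau_J$. The inequality $\widetilde\tau_J\ge\tau_J+1$ follows from $E\xi_J^4\ge\lambda_J^2$.

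Under the additional conditions, $n^{-1}=O(1/D)$ and $m^{-2}=o(1/D)$. Subtracting (3) proves the last assertion. ∎

## References

Chen, J., Liu, D., and Li, X. (2020), "Nonconvex Rectangular Matrix Completion via Gradient Descent Without $\ell_{2,\infty}$ Regularization," *IEEE Transactions on Information Theory*, 66; arXiv:1901.06116.

Chen, L.-H., and Jiang, C.-R. (2017), "Multi-Dimensional Functional Principal Component Analysis," *Statistics and Computing*, 27, 1181–1192.

Chen, Y., Li, X., and Zhang, S. (2020), "Structured Latent Factor Analysis for Large-Scale Data: Identifiability, Estimability, and Their Implications," *Journal of the American Statistical Association*, 115, 1756–1770.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015), "Uniform Sampling for Matrix Approximation," in *Innovations in Theoretical Computer Science*, 181–190.

Demko, S. (1977), "Inverses of Band Matrices and Local Convergence of Spline Projections," *SIAM Journal on Numerical Analysis*, 14, 616–619.

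Feige, U., and Ofek, E. (2005), "Spectral Techniques Applied to Sparse Random Graphs," *Random Structures & Algorithms*, 27, 251–275.

Hahn, J., and Newey, W. (2004), "Jackknife and Analytical Bias Reduction for Nonlinear Panel Models," *Econometrica*, 72, 1295–1319.

Hall, P., Müller, H. G., and Wang, J. L. (2006), "Properties of Principal Component Methods for Functional and Longitudinal Data Analysis," *The Annals of Statistics*, 34, 1493–1517.

He, S., Huang, J. Z., and He, K. (2024), "Penalized Spline Estimation of Principal Components for Sparse Functional Data: Rates of Convergence," arXiv:2402.05438.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Negahban, S., and Wainwright, M. J. (2012), "Restricted Strong Convexity and Weighted Matrix Completion: Optimal Bounds With Noise," *Journal of Machine Learning Research*, 13, 1665–1697.

Neyman, J., and Scott, E. L. (1948), "Consistent Estimates Based on Partially Consistent Observations," *Econometrica*, 16, 1–32.

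Nie, Y., Yang, Y., Wang, L., and Cao, J. (2022), "Recovering the Underlying Trajectory From Sparse and Irregular Longitudinal Data," *Canadian Journal of Statistics*, doi:10.1002/cjs.11677.

Paul, D., and Peng, J. (2009), "Consistency of Restricted Maximum Likelihood Estimators of Principal Components," *The Annals of Statistics*, 37, 1229–1271.

Schumaker, L. L. (2007), *Spline Functions: Basic Theory* (3rd ed.), Cambridge: Cambridge University Press.

Shi, H., Yang, Y., Wang, L., Ma, D., Beg, M. F., Pei, J., and Cao, J. (2022), "Two-Dimensional Functional Principal Component Analysis for Image Feature Extraction," *Journal of Computational and Graphical Statistics*, 31, 1127–1140.

Tan, J., Shi, P., and Zhang, A. R. (2024), "Functional Singular Value Decomposition," preprint.

Yan, S., and Yao, F. (2026), "Functional Principal Component Analysis: Minimax Optimality From Sparse to Dense Designs and Beyond," arXiv:2611.24228.

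Yao, F., Müller, H. G., and Wang, J. L. (2005), "Functional Data Analysis for Sparse Longitudinal Data," *Journal of the American Statistical Association*, 100, 577–590.

Zhang, W., and Wei, Y. (2015), "Regression Based Principal Component Analysis for Sparse Functional Data With Applications to Screening Growth Paths," *The Annals of Applied Statistics*, 9, 597–620.

Zhou, H., Wei, D., and Yao, F. (2025), "Theory of Functional Principal Component Analysis for Discretely Observed Data," *The Annals of Statistics*; arXiv:2209.08768.
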